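# A Quantitative Carathéodory Theorem and Sparse Approximation in Normed Spaces

Claude

*Autonomous unpublished manuscript*

Let $K$ be a bounded subset of an arbitrary normed space. Suppose that any $k+1$ elements of $K$ can be divided into two groups whose convex hulls are at distance at most $r$. It is shown that, for $n>k$, every convex combination of elements of $K$ then lies within $\Gamma(n/k)\,r$ of a convex combination of $n$ of its own terms. The function $\Gamma$ is universal and tends to $1$ at infinity. With a matching lower estimate, this determines how well sums can be shortened, for every $K$ and every norm, up to absolute constants in the error and in the number of terms. In particular, the error of $n$-term approximation on the symmetric convex hull of $K$ never exceeds an absolute multiple of the $n$th entropy number of that hull. Applications to cubature formulas and neural networks are given.

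## 1

Throughout, $X$ is a real normed space, $K\subset X$ is nonempty and bounded, and $K^c$ is the closed convex hull of $K\cup(-K)$. We are concerned with the numbers

$$\rho_n(K):=\sup_{f\in K^c}\ \inf\Big\{\Big\|f-\sum_{i=1}^n a_i\phi_i\Big\| : \phi_i\in K,\ a_i\in\mathbf R\Big\},$$

and with the numbers $\rho_n^*(K)$ obtained by requiring $\sum|a_i|\le 1$. Let $\varepsilon_n(K)$ be the infimum of those $\varepsilon$ for which $n$ sets of diameter at most $\varepsilon$ cover $K$, and let $e_n(K):=\varepsilon_{2^n}(K)$ be the entropy numbers.

In a Hilbert space, Maurey (see [20]) proved that $\rho_n^*(K)=O(n^{-1/2})$. Makovoz [16] gained the factor $\varepsilon_n(K)$, obtained a version for $L_q$, $q<\infty$, and derived lower estimates for neural networks from the entropy of $K^c$. Later improvements, such as those of Siegel and Xu [24], also rely on the geometry of $X$ or on a special structure of $K$. We ask which property of $K$ actually governs the error.

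The arguments of Maurey and Makovoz take a long sum, keep $n$ of its terms, and change their coefficients. They therefore estimate

$$\bar\rho_n(K):=\sup\{\rho_n(\Phi):\Phi\subset K\text{ finite}\}$$

and the analogous quantity $\bar\rho_n^*(K)$. Clearly $\rho_n\le\bar\rho_n$ and $\rho_n^*\le\bar\rho_n^*$. Conversely, any general bound for $\rho_n(K)$ that increases with $K$ is also a bound for $\bar\rho_n(K)$. The numbers $\rho_n(K)$ themselves are not monotone in $K$, since they vanish when $K=K^c$.

One obstacle to shortening a sum is evident: its terms may be strongly linearly independent. This is measured by

$$\beta_k(K):=\sup_{\phi_0,\dots,\phi_k\in K}\ \min\Big\{\Big\|\sum_{i=0}^k a_i\phi_i\Big\|:\sum_{i=0}^k|a_i|=1\Big\},\qquad k=0,1,\dots. \tag{1}$$

We prove that there is no other obstacle. For all $X$, $K$ and $n$,

$$\tfrac12\,\beta_{2n}(K)\le\bar\rho_n(K)\le\bar\rho_n^*(K)\le C\beta_{[n/4]}(K).$$

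Here and below $[\,\cdot\,]$ is the integer part and $C$ denotes absolute constants. No compactness, smoothness of the norm, or regularity of decay is assumed, and the diameter of $K$ does not enter. One consequence is the inequality $\rho_n^*(K)\le Ce_n(K^c)$. It shows that the entropy method used in [16] for lower estimates gives the true exponent for every set with polynomial covering numbers, in every norm.

Section 2 contains the main theorem, which concerns convex combinations. In 3 we deduce the estimates just stated and make them explicit in Hilbert space. The dual results, on cubature and uniform approximation, are in 4. Neural networks are treated in 5.

## 2

For a finite set $\Phi\subset X$, let $\operatorname{conv}_n\Phi$ consist of the convex combinations of at most $n$ of its elements. Put

$$t_n(\Phi):=\max_{f\in\operatorname{conv}\Phi}\operatorname{dist}(f,\operatorname{conv}_n\Phi),\qquad \tau_n(K):=\sup\{t_n(\Phi):\Phi\subset K\text{ finite}\}.$$

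For $k\ge1$ let

$$r_k(K):=\sup_{\phi_0,\dots,\phi_k\in K}\ \min\Big\{\Big\|\sum a_i\phi_i\Big\|:\sum a_i=0,\ \sum|a_i|=2\Big\}. \tag{2}$$

Repetitions are allowed in (1) and (2). The minimum in (2) is the least distance between the convex hulls of two complementary nonempty groups of the $\phi_i$. Thus $r_k$ measures the error in Radon's theorem, and $\tau_n$ the error in Carathéodory's theorem.

**THEOREM 1.** *There is a non-increasing function $\Gamma:(1,\infty)\to[1,\infty)$, with $\Gamma(\lambda)\to1$ as $\lambda\to\infty$, such that for every $X$, every $K$, and all integers $1\le k<n\le m$,*

$$\Big(1-\frac n{m+1}\Big)\,r_m(K)\le\tau_n(K)\le\Gamma(n/k)\,r_k(K). \tag{3}$$

The upper estimate comes from two opposite inequalities between $t_n$ and $t_{n+12k}$. We prepare them with two lemmas. Until the end of the proof, $k$ and a number $r>r_k(K)$ are fixed. We denote by $\mathscr H$ the set of affine functions $h=\ell+b$ on $X$, where $\ell\in X^*$, $\|\ell\|\le1$, $b\in\mathbf R$.

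**LEMMA 1.** *Let $\phi_i\in X$, $\xi_i\in\mathbf R$ and $u_i\le0\le v_i$ be given for $i=1,\dots,N$. There exist $y_i\in[u_i,v_i]$ and $h\in\mathscr H$ such that*

$$\sum y_i=0,\qquad\Big\|\sum y_i\phi_i\Big\|\le\sum\xi_iy_i, \tag{4}$$

$$h(\phi_i)\ge\xi_i\ \text{ if }\ y_i<v_i,\qquad h(\phi_i)\le\xi_i\ \text{ if }\ y_i>u_i. \tag{5}$$

*Proof.* The sets

$$Y:=\Big\{y\in\prod[u_i,v_i]:\sum y_i=0\Big\},\qquad Q:=\{(\ell(\phi_i))_{i=1}^N:\|\ell\|\le1\}$$

are convex and compact. By the minimax theorem, the function $\sum y_i(\xi_i-q_i)$ has a saddle point $(y,q)\in Y\times Q$, at which it is maximal in $y$ and minimal in $q$. Minimality in $q$ shows that its value there is $\sum\xi_iy_i-\|\sum y_i\phi_i\|$. Maximality in $y$ shows that this value is non-negative, because $0\in Y$. This gives (4).

Write $q_i=\ell(\phi_i)$ and $\eta_i:=\xi_i-q_i$. If $y_i<v_i$ and $y_j>u_j$, then $\eta_i\le\eta_j$. Otherwise a small increase of $y_i$ and an equal decrease of $y_j$ would increase $\sum y_i\eta_i$. Hence there is a number $b$ such that $\eta_i\le b$ whenever $y_i<v_i$, and $\eta_j\ge b$ whenever $y_j>u_j$. The function $h=\ell+b$ satisfies (5). ∎

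**LEMMA 2.** *Let $I_1,\dots,I_L$, $L\ge2$, be intervals of $\mathbf R$, possibly points or half-lines, listed from left to right and separated by gaps of length at least $r$. Let $\phi_1,\dots,\phi_M\in K$. The number of vectors $z\in\{1,\dots,L\}^M$ for which some $h\in\mathscr H$ satisfies $h(\phi_i)\in I_{z_i}$ for all $i$ is at most*

$$\sum_{j=0}^k\binom Mj(L-1)^j. \tag{6}$$

*Proof.* Consider pairs $(J,p)$, where $J\subset\{1,\dots,M\}$ and $p\in\{1,\dots,L-1\}^J$. A set $A\subset\{1,\dots,L\}^M$ *splits* $(J,p)$ if for each $P\subset J$ there is a $z\in A$ with $z_i>p_i$ on $P$ and $z_i\le p_i$ on $J\setminus P$.

We show by induction on $|A|$ that a nonempty $A$ splits at least $|A|$ pairs. A single vector splits the empty pair. If $|A|>1$, choose $i$ and $s$ for which both $A_0:=\{z\in A:z_i\le s\}$ and $A_1:=A\setminus A_0$ are nonempty. Every pair split by $A_0$ or $A_1$ is split by $A$. If $i\in J$, a pair split by $A_0$ has $p_i<s$, and a pair split by $A_1$ has $p_i>s$. So a pair split by both sets has $i\notin J$. Adjoining $i$ to it, with $p_i=s$, gives a pair split by $A$ but by neither $A_0$ nor $A_1$. Therefore $A$ splits at least $|A_0|+|A_1|$ pairs.

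Now let $A$ be the set of vectors in the lemma. If $|A|$ exceeds (6), then $A$ splits a pair with $|J|>k$, and hence one with $|J|=k+1$. Take any $(a_i)_{i\in J}$ with $\sum a_i=0$ and $\sum|a_i|=2$. Let $h,h'\in\mathscr H$ correspond to the subsets $P=\{i:a_i>0\}$ and $J\setminus P$. Then $h(\phi_i)-h'(\phi_i)$ is at least $r$ on $P$ and at most $-r$ on $J\setminus P$, so

$$2r\le\sum_{i\in J}a_i\big(h(\phi_i)-h'(\phi_i)\big)\le2\Big\|\sum_{i\in J}a_i\phi_i\Big\|.$$

This gives $r_k(K)\ge r$, a contradiction. ∎

The next lemma removes a quarter of the terms in excess of $k$.

**LEMMA 3.** *Let $g=\sum_{i=1}^Nc_i\phi_i$, where $\phi_i\in K$, $c_i>0$, $\sum c_i=1$ and $N>k$. There is a convex combination $g'$ of fewer than $k+\frac34(N-k)$ of the $\phi_i$ with*

$$\|g-g'\|\le\tfrac12\,16^{N/(N-k)}\,r.$$

*Proof.* Let $L:=[16^{N/(N-k)}]+1$. For each $z\in\{1,\dots,L\}^N$ apply Lemma 1 with

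$$\xi_i=r\Big(z_i-\frac{L+1}2\Big),\qquad[u_i,v_i]=[-c_i,c_i].$$

By (4), the resulting vector $y=y(z)$ satisfies $\|\sum y_i\phi_i\|\le r(L-1)/2$. Call an index $i$ *free* if $|y_i|<c_i$. By (5), $h(\phi_i)=\xi_i$ at every free index.

Let $p:=[(N-k)/2]$, and suppose that every $z$ has at least $N-p$ free indices. We can then specify $z$ by a set $J$ of $N-p$ free indices, its entries outside $J$, and its entries in $J$. The latter are counted by Lemma 2, with the $L$ possible values of $\xi_i$ as the intervals. Thus

$$L^N\le\binom Np\,L^p\sum_{j=0}^k\binom{N-p}j(L-1)^j\le4^NL^{p+k}.$$

Since $N-p-k\ge(N-k)/2$, we get $L\le16^{N/(N-k)}$, which is false.

For some $z$, therefore, more than $(N-k)/2$ indices have $|y_i|=c_i$. After replacing $y$ by $-y$ if necessary, more than $(N-k)/4$ indices have $y_i=c_i$. We take $g':=\sum(c_i-y_i)\phi_i$. ∎

Repeated use of Lemma 3 shortens any sum, but the accumulated error depends on the original length. The following lemma removes this dependence. It shows that a fixed part of the weight of any convex combination can be transferred to $12k$ terms.

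**LEMMA 4.** *For every finite $\Phi\subset K$ and every $n\ge1$,*

$$t_{n+12k}(\Phi)\le\frac{47}{48}\,t_n(\Phi)+\frac r{48}. \tag{7}$$

*Proof.* Let $N:=12k$. For each $\psi=(\psi_1,\dots,\psi_N)\in\Phi^N$ and each $\theta\in\{-1,1\}^N$, apply Lemma 1 to the $\psi_j$, with $\xi_j=\theta_jr/2$ and with the interval whose endpoints are $0$ and $\theta_j$. Fix one resulting vector $y=y(\psi,\theta)$, and put $S:=\frac12\sum|y_j|$. By (4),

$$\sum_{\theta_j=1}y_j=\sum_{\theta_j=-1}|y_j|=S,\qquad\Big\|\sum y_j\psi_j\Big\|\le rS. \tag{8}$$

We first show that, for each $\psi$, we have $S>k/2$ for at least half of the vectors $\theta$. If $S\le k/2$, then at least $11k$ indices have $|y_j|<1$. At these indices $\theta_jh(\psi_j)\ge r/2$, by (5). Count as in Lemma 3, now with the intervals $(-\infty,-r/2]$ and $[r/2,\infty)$. The number of such $\theta$ is at most

$$\binom{12k}k\,2^k\sum_{j=0}^k\binom{11k}j\le(12e\cdot2\cdot11e)^k<2^{11k}\le2^{N-1},$$

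as required.

Let $\phi_i$ be the distinct elements of $\Phi$, and let $f=\sum c_i\phi_i$ be a convex combination. Choose $\theta$ uniformly at random. Choose the $\psi_j$ independently of $\theta$ and of one another, with $\psi_j=\phi_i$ having probability $c_i$. Then $E(S)\ge k/4$.

We can therefore fix $\theta$, together with those $\psi_j$ for which $\theta_j=-1$, in such a way that $\bar S:=E'(S)\ge k/4$. Here $E'$ is the expectation over the remaining $\psi_j$, whose distribution is unchanged. Define

$$f_1:=\frac1{\bar S}\,E'\Big(\sum_{\theta_j=1}y_j\psi_j\Big),\qquad g_1:=\frac1{\bar S}\sum_{\theta_j=-1}E'(|y_j|)\,\psi_j.$$

By (8) and the convexity of the norm, $g_1\in\operatorname{conv}_{12k}\Phi$ and $\|f_1-g_1\|\le r$. Moreover $f_1=\sum b_i\phi_i$, where $\sum b_i=1$ and

$$0\le b_i=\frac1{\bar S}\sum_{\theta_j=1}E'\big(y_j\mathbf 1_{\{\psi_j=\phi_i\}}\big)\le\frac{Nc_i}{\bar S}\le48c_i.$$

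Hence $f=\frac1{48}f_1+\frac{47}{48}f_2$ for some $f_2\in\operatorname{conv}\Phi$. Choose $g_2\in\operatorname{conv}_n\Phi$ with $\|f_2-g_2\|\le t_n(\Phi)$. The approximant $\frac1{48}g_1+\frac{47}{48}g_2$ gives (7). ∎

*Proof of Theorem 1.* Fix a finite $\Phi\subset K$, and write $t_n=t_n(\Phi)$ and $\lambda=n/k$. Starting from an element of $\operatorname{conv}_{n+12k}\Phi$, apply Lemma 3 as long as the number $N$ of terms exceeds $n$. At each step $N/(N-k)<\lambda/(\lambda-1)$, and the excess $N-k$ is multiplied by less than $3/4$. The excess starts at no more than $n+11k$, and we stop when it is at most $n-k$. Consequently

$$t_n\le t_{n+12k}+A(\lambda)\,r,\qquad A(\lambda):=\tfrac12\,16^{\lambda/(\lambda-1)}\Big\lceil\log_{4/3}\frac{\lambda+11}{\lambda-1}\Big\rceil. \tag{9}$$

Substitute (7) into (9). Since $t_n$ is finite, we obtain

$$t_n\le(1+48A(\lambda))\,r.$$

For $\lambda\ge2$, write (7) as $t_{n+12k}-r\le\frac{47}{48}(t_n-r)$ and iterate it $j=[(\lambda-2)/12]$ times, starting from the index $2k$. This gives

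$$t_n-r\le t_{2k+12kj}-r\le48A(2)\,(47/48)^j\,r.$$

Now let $r\downarrow r_k(K)$. The upper estimate in (3) follows, with

$$\Gamma(\lambda):=\begin{cases}1+48A(\lambda),&1<\lambda\le2,\\ 1+48A(2)\,(47/48)^{[(\lambda-2)/12]},&\lambda>2.\end{cases}$$

For the lower estimate, take $\phi_0,\dots,\phi_m\in K$ for which the minimum in (2) equals some $\delta>0$, and let $f$ be their arithmetic mean. If $g$ is a convex combination of $n$ of them, then $f-g=\sum a_i\phi_i$ with $\sum a_i=0$, and at least $m+1-n$ of the $a_i$ equal $1/(m+1)$. Hence

$$\|f-g\|\ge\frac\delta2\sum|a_i|\ge\Big(1-\frac n{m+1}\Big)\delta.\qquad∎$$

By (3), the sequences $\tau_n(K)$ and $r_n(K)$ always have the same limit. For the unit vectors of $l_1$ both are identically $2$, so the limiting value of $\Gamma$ cannot be lowered. If $K$ is the unit ball of $X$, the theorem is a quantitative form of Bruck's result [4] that $\tau_n\to0$ exactly when $X$ is $B$-convex.

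Several ingredients of the proof have known sources. The combinatorial part of Lemma 2 is the extension of the Sauer–Shelah lemma due to Haussler and Long [12], proved here by counting split pairs in the manner of Pajor. Lemma 3 constructs a partial coloring in the sense of discrepancy theory. Eldan and Singh [9] obtained partial colorings by maximizing a random linear function, under a hypothesis on Gaussian measure. Lemma 4 adapts the double sampling of Vapnik and Chervonenkis [25].

Two lines of earlier work come closest to Theorem 1. In the first, repeated halving bounds $\tau_n$ by vector balancing constants; see Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7] and Reis and Rothvoss [21]. All the sizes $n,2n,4n,\dots$ contribute to such a bound, and [7] determines the balancing constants by volumes up to a logarithmic factor. Lower bounds for discrepancy in terms of the numbers (1) appear in Mendelson [18]. In the second line, Elton [10] and Rudelson and Vershynin [22] relate the numbers (1) to averages of independent random terms. The errors of those averages depend on the diameter of $K$, and in general decrease no faster than $n^{-1/2}$.

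## 3

We return to linear combinations.

**THEOREM 2.** *For every $X$, every $K$ and every $n\ge1$,*

$$\tfrac12\,\beta_{2n}(K)\le\bar\rho_n(K)\le\bar\rho_n^*(K)\le\tau_n(K\cup(-K))\le C_0\,\beta_{[n/4]}(K), \tag{10}$$

*where $C_0=2\Gamma(4/3)$.*

**LEMMA 5.** *Given $\phi_i\in K\cup(-K)$ and $w_i\in\mathbf R$, $i=1,\dots,2k+2$, there are numbers $a_i$ with*

$$\sum|a_i|=1,\qquad\sum a_iw_i=0,\qquad\Big\|\sum a_i\phi_i\Big\|\le\beta_k(K).$$

*Proof.* Changing the signs of the elements does not change the minimum in (1). So there are vectors $a'$ and $a''$, supported on the first and the last $k+1$ indices respectively, that satisfy the first and third conditions. Take $a=sa'+ta''$, where $|s|+|t|=1$ and $s,t$ are chosen to satisfy the second. ∎

*Proof of Theorem 2.* Let $f$ be the arithmetic mean of $2n+1$ elements of $K$, and let $g$ be any linear combination of $n$ of them. At least $n+1$ coefficients of $f-g$ equal $1/(2n+1)$. This proves the first inequality. The second and third follow from the definitions.

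For $n\le3$ the last inequality holds because the diameter of $K\cup(-K)$ is at most $2\beta_0(K)$. For $n\ge4$, put $k=[n/4]$. Lemma 5 with all $w_i=1$ gives $r_{2k+1}(K\cup(-K))\le2\beta_k(K)$. Since $n/(2k+1)\ge4/3$, Theorem 1 applies. ∎

Makovoz [16] asked whether his lower estimates survive when the coefficients are unrestricted, and which functions are hard to approximate. When the terms must be taken from the given sum, Theorem 2 answers the corresponding questions for every $K$. Unrestricted coefficients gain only absolute constants in the error and in the number of terms. For each $n$, arithmetic means of nearly extremal systems in (1) are as hard as any sums, in the same sense.

Recall that the Bernstein width $b_k(\Omega)$ is the supremum of the radii of those centered balls in $(k+1)$-dimensional subspaces that lie in $\Omega$.

**COROLLARY 1.** *In every normed space, for all $n\ge1$,*

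$$\rho_n^*(K)\le\bar\rho_n^*(K)\le C_0\,b_{[n/4]}(K^c)\le16\,C_0\,e_n(K^c). \tag{11}$$

*Proof.* If the minimum in (1) equals $\delta>0$, then $K^c$ contains the ball of radius $\delta$ in the span of $\phi_0,\dots,\phi_k$. Hence $\beta_k(K)\le b_k(K^c)$. If a $(k+1)$-dimensional ball of radius $\delta$ is covered by $2^n$ sets of diameter at most $\varepsilon$, comparison of volumes gives $\delta^{k+1}\le2^n\varepsilon^{k+1}$. For $k=[n/4]$ this implies $\delta\le16\varepsilon$. ∎

The width $b_k$ is a lower bound for the error of every method of approximation with $k$ continuously selected parameters [8]. Thus, up to constants, no such method and no encoding by $n$ bits does better on $K^c$ than $n$-term approximation from $K$ itself.

In Hilbert space, $\rho_n(K)$ was estimated by entropy numbers by Siegel and Xu [23] and Li and Siegel [14], using the orthogonal greedy algorithm. Their approximants need not have bounded $\sum|a_i|$. The extensions [13, 26] concern uniformly smooth spaces. Inequality (11) keeps $\sum|a_i|\le1$, and holds with the same constant in $L_1$ and $L_\infty$.

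Define the *exponent* of a bounded sequence $(x_n)$ as $\sup\{\alpha:x_n=O(n^{-\alpha})\}$.

**COROLLARY 2.** *If $\varepsilon_m(K)=O(m^{-\delta})$ for some $\delta>0$, then the sequences $\rho_n^*(K)$, $\bar\rho_n(K)$, $\beta_n(K)$, $b_n(K^c)$ and $e_n(K^c)$ have the same exponent.*

*Proof.* By (10), (11) and the inequality $\beta_k(K)\le b_k(K^c)$, all five exponents lie between that of $e_n(K^c)$ and that of $\rho_n^*(K)$. The counting argument of [16] closes the chain. Suppose that $\rho_n^*(K)=O(n^{-\alpha})$, $\alpha>0$. In each approximant, replace the $\phi_i$ by points of an $n^{-\alpha}$-net for $K$, and the $a_i$ by points of an $n^{-\alpha-1}$-net for $[-1,1]$. Both nets can be taken of size polynomial in $n$. For $n\ge2$ we obtain an $O(n^{-\alpha})$-net for $K^c$ with at most $n^{Bn}$ points, where $B$ does not depend on $n$. Hence $e_m(K^c)=O((m/\log m)^{-\alpha})$. ∎

In Hilbert space the answer can be expressed through the Kolmogorov widths

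$$d_n(K):=\inf_{\dim V\le n}\ \sup_{\phi\in K}\operatorname{dist}(\phi,V).$$

**THEOREM 3.** *For every bounded set $K$ in a Hilbert space and every $n\ge1$,*

$$\tfrac17\,n^{-1/2}d_{4n+1}(K)\le\bar\rho_n(K)\le\bar\rho_n^*(K)\le Cn^{-1/2}d_{[n/8]}(K).$$

*Proof.* By Theorem 2 it is enough to show that

$$\tfrac12\,d_{2k+1}(K)\le\sqrt{k+1}\,\beta_k(K)\le\sqrt{2\pi}\,d_{[k/2]}(K). \tag{12}$$

Take $M=k+1$ elements $\phi_i\in K$ and $\delta>d_{[k/2]}(K)$. Write $\phi_i=v_i+w_i$, where $\|w_i\|\le\delta$ and the $v_i$ lie in a subspace of dimension at most $[k/2]$. Let $P$ be the orthogonal projection of $\mathbf R^M$ onto $\{a:\sum a_iv_i=0\}$. Its trace is at least $M/2$. Put $a=P\gamma$, where $\gamma$ is a standard Gaussian vector. Then

$$E\sum|a_i|=\sqrt{2/\pi}\,\sum P_{ii}^{1/2}\ge M/\sqrt{2\pi}.$$

The vector $\gamma-a$ has mean zero and is independent of $a$, so

$$E\Big\|\sum a_i\phi_i\Big\|=E\Big\|\sum a_iw_i\Big\|\le E\Big\|\sum\gamma_iw_i\Big\|\le\delta\sqrt M. \tag{13}$$

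These two estimates give the right half of (12).

For the left half we use an argument of Bourgain and Tzafriri [2]. Let $M=2k+2$ and $0<\delta<d_{M-1}(K)$; if this width is zero there is nothing to prove. Choose $\phi_1,\dots,\phi_M\in K$ spanning a parallelepiped whose volume is at least $\delta/d_{M-1}(K)$ times the supremum of such volumes. Replacing one vector at a time shows that each $\phi_i$ is at distance at least $\delta$ from the span of the others. The biorthogonal vectors $\phi_i^*$ in their span therefore have norms at most $1/\delta$.

By Markov's inequality, at least $2^{M-1}$ sign vectors $\theta$ satisfy $\|\sum\theta_j\phi_j^*\|\le\sqrt{2M}/\delta$. Since $2^{M-1}>\sum_{j\le k}\binom Mj$, the count in the proof of Lemma 2, with $L=2$, gives a set $J$ of $k+1$ indices on which these vectors take all sign patterns. Given $(a_i)_{i\in J}$, choose such a $\theta$ with $\theta_ia_i=|a_i|$ on $J$. Then

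$$\sum_{i\in J}|a_i|=\Big(\sum_{i\in J}a_i\phi_i,\ \sum_{j=1}^M\theta_j\phi_j^*\Big)\le\frac{2\sqrt{k+1}}\delta\,\Big\|\sum_{i\in J}a_i\phi_i\Big\|.\qquad∎$$

Since $d_n(K)\le\varepsilon_n(K)$, Theorem 3 contains the Hilbert space theorem of [16], up to constants, and identifies the factor that is correct for every $K$. In $L_q$, $2\le q<\infty$, inequality (13) holds with an extra factor $\sqrt q$, and hence so does the upper estimate of Theorem 3. If the elements of $K$ are bounded by $1$ in $L_\infty$, then $d_n(K)_{L_q}\le2\varepsilon_n(K)_{L_2}^{2/q}$. This recovers the $L_q$ theorem of [16] as well.

## 4

Let $D$ be a compact metric space, and let $F\subset C(D)$ be compact, convex and symmetric. Denote by $\iota_k(F)$ the supremum of those $\delta\ge0$ for which there are $k+1$ points of $D$ at which all data in $[-\delta,\delta]^{k+1}$ can be interpolated by functions of $F$. For a Borel probability measure $\mu$ on $D$, let

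$$\kappa_n(F,\mu):=\inf\ \sup_{u\in F}\Big|\int u\,d\mu-\sum_{i=1}^na_iu(x_i)\Big|,$$

where the infimum is over real weights $a_i$ and nodes $x_i$ in the support of $\mu$. Let $\kappa_n^+(F,\mu)$ be the same infimum restricted to $a_i\ge0$, $\sum a_i=1$.

**THEOREM 4.** (a) *For all $n\ge1$, with entropy numbers taken in $C(D)$,*

$$\tfrac12\,\iota_{2n}(F)\le\sup_\mu\kappa_n(F,\mu)\le\sup_\mu\kappa_n^+(F,\mu)\le C_0\,\iota_{[n/4]}(F)\le8\,C_0\,e_n(F). \tag{14}$$

(b) *For every $w\in C(D)$ and every $k\ge0$,*

$$\min_{u\in F}\|w-u\|_{C(D)}\le\sup_{|S|\le8k+4}\ \min_{u\in F}\ \max_{x\in S}|w(x)-u(x)|+C_0\,\iota_k(F),$$

*where $S$ runs over nonempty subsets of $D$.*

*Proof.* Let $X$ be the space of bounded functions on $F$ with the supremum norm, and let $K$ consist of the evaluations $\phi_x(u):=u(x)$, $x\in D$. A compact convex subset of $\mathbf R^{k+1}$ contains $[-\delta,\delta]^{k+1}$ exactly when its support function is at least $\delta\sum|a_i|$. Therefore $\beta_k(K)=\iota_k(F)$.

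(a) The first inequality follows as in Theorem 2, with $\mu$ uniform on $2n+1$ points. The second is obvious. Since $F$ is equicontinuous, the functional $u\mapsto\int u\,d\mu$ is a limit in $X$ of convex combinations of evaluations at points of the support of $\mu$. Hence $\kappa_n^+(F,\mu)\le\tau_n(K)$, and (10) gives the third inequality. Finally, a covering of $F$ by $2^n$ sets of diameter at most $\varepsilon$ induces a covering of any cube of interpolated data. Comparing volumes, we find $(2\iota_k(F))^{k+1}\le2^n\varepsilon^{k+1}$, which gives the last inequality.

(b) Let $\Delta$ be the left-hand side. By the Hahn–Banach theorem there is a signed measure $\nu$ of variation at most $1$ with $\int(w-u)\,d\nu\ge\Delta$ for all $u\in F$. Let $K'$ be the set of evaluations on the class $F':=F+[-1,1]w$. Lemma 5, with $w_i=w(x_i)$, gives $\beta_{2k+1}(K')\le\iota_k(F)$. Integration against $\nu$ belongs to $(K')^c$, again by equicontinuity.

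Apply (10) with $n=8k+4$. For each $\eta>0$ we obtain points $x_1,\dots,x_n$ and weights with $\sum|a_i|\le1$ such that, for all $u\in F$,

$$\max_i|w(x_i)-u(x_i)|\ge\sum a_i\big(w(x_i)-u(x_i)\big)\ge\Delta-C_0\,\iota_k(F)-\eta.\qquad∎$$

For classes in finite-dimensional spaces, (a) and (b) reduce, apart from the number of points, to two classical consequences of Carathéodory's theorem. These are the existence of exact positive cubature formulas and the reduction of best uniform approximation to a finite set.

Novak [19] bounded the error of cubature by twice the Kolmogorov width of $F$ in the uniform norm. By Carl's inequality [5], $d_n(F)=O(n^{-\alpha})$ implies $e_n(F)=O(n^{-\alpha})$. Thus (14) gives every power rate that follows from Novak's bound, and it can give more.

*Example.* Let $G$ consist of the convex functions on $[0,1]^d$, $d\ge2$, whose absolute values and Lipschitz constants are at most $1$. Bronshtein [3] proved that $e_n(G)=O(n^{-2/d})$. Apply (14) to $F=G-G$. It follows that *every* probability measure on the cube has a positive formula with $n$ nodes and error at most $C_dn^{-2/d}$ on $G$. Kolmogorov widths cannot give this rate. Indeed, $G$ contains fixed multiples of the ridge functions $(vx+b)_+$ with bounded $v,b$, whose widths are at least $c_dn^{-3/(2d)}$ even in $L_2$ [24].

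## 5

Theorem 2 reduces the pruning of a neural network of any size to finding a single approximate linear relation among a given set of neurons. We illustrate this in the uniform norm. There the set of neurons is not precompact, so neither the theorems of [16] nor the entropy bound in (11) give a rate.

**THEOREM 5.** *Let $d\ge2$ and $f(x)=\sum_{i=1}^Nc_is_i(v_ix+b_i)$, where $v_i\in\mathbf R^d$, $b_i\in\mathbf R$, and the $s_i:\mathbf R\to[0,1]$ are arbitrary non-decreasing functions. For every $n\ge1$ there are coefficients $a_i$, at most $n$ of them non-zero, such that $\sum|a_i|\le\sum|c_i|$ and*

$$\sup_{x\in\mathbf R^d}\Big|f(x)-\sum a_is_i(v_ix+b_i)\Big|\le C_d\,n^{-1/2-1/(2d)}\sum|c_i|.$$

*Proof.* We use two known facts.

(i) Suppose that any two points of a set in $\mathbf R^d$ are separated by a given random half-space with probability greater than $\delta$, $0<\delta<1$. Then the set has at most $C_d\delta^{-d}$ points. This is the packing lemma ([11]; [17, Chapter 5]), applied with the bound $O(m^d)$ for the number of parts into which $m$ half-spaces divide $\mathbf R^d$.

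(ii) If $S$ lies in the unit ball of a Hilbert space and $\varepsilon_j(S)\le Aj^{-\alpha}$ for all $j$, with $\alpha>0$, then $e_j(S^c)\le C_{A,\alpha}\,j^{-1/2-\alpha}$ [1, 6].

Take any $M$ neurons $\phi_1,\dots,\phi_M$ of the stated form, and let

$$\beta:=\min_{\sum|a_i|=1}\ \sup_x\Big|\sum a_i\phi_i(x)\Big|,\qquad S:=\{(\phi_i(x))_{i=1}^M:x\in\mathbf R^d\}.$$

Comparison of support functions shows that $S^c\supset[-\beta,\beta]^M$. Give $\mathbf R^M$ the norm $(M^{-1}\sum y_i^2)^{1/2}$.

Choose $i\in\{1,\dots,M\}$ and $t\in[0,1]$ independently and uniformly. The set $\{x:\phi_i(x)>t\}$ is an open or closed half-space, or is empty, or is all of $\mathbf R^d$. It separates $x$ from $x'$ with probability

$$\frac1M\sum|\phi_i(x)-\phi_i(x')|\ge\frac1M\sum|\phi_i(x)-\phi_i(x')|^2.$$

By (i), $\varepsilon_j(S)\le C_dj^{-1/(2d)}$. By (ii), $e_M(S^c)\le C_dM^{-1/2-1/(2d)}$. The unit ball of our norm has volume at most $(2\pi e)^{M/2}$, so comparison of volumes gives $\beta\le\sqrt{2\pi e}\;e_M(S^c)$. Thus the set $K$ of all these neurons satisfies $\beta_{M-1}(K)\le C_dM^{-1/2-1/(2d)}$, and Theorem 2 completes the proof. ∎

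For the unit step function this rate is known. It follows from Matoušek's discrepancy bound [17]; see Ma, Siegel and Xu [15]. Its exponent is optimal already in $L_2$, by [16] for $d=2$ and by [24] in general. Theorem 5 obtains it on the whole space, for arbitrary monotone activations, using only neurons of the original network.

The lower estimates of Theorem 2 and Corollary 2 cannot be extended to $\rho_n(K)$ without further assumptions. If $K$ is precompact and $\{f_j\}$ is dense in $K^c$, adjoining the elements $2^{-j}f_j$ to $K$ leaves $K^c$ unchanged and preserves polynomial covering numbers, but makes $\rho_1$ zero. The main question left open concerns $\Gamma(\lambda)$ as $\lambda\downarrow1$, where our bound grows exponentially in $1/(\lambda-1)$. We do not know whether $\tau_n(K)\le Cr_n(K)$ holds with the same index on both sides.
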